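\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Measure contraction for the Gabor model]{An elementary proof of the measure contraction property for the Gabor model of the visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Montobbio, Sarti and Citti showed that a bank of Gabor filters of fixed scale and wavelength, with the $L^2$ distance and the spherical Hausdorff measure, has the Measure Contraction Property (MCP) introduced by Sturm in 1998. Their proof imports the property from Riemannian geometry. We give a short direct proof, which contracts the space along straight segments in the position and orientation coordinates. It yields the strong MCP, with no exceptional set and with constants uniform over the whole space. We also examine their second example, the graph of an orientation map that is $C^1$ off a discrete set, with a distance induced by the sub-Riemannian structure. The volume inequality they verify holds away from the singular points, but the MCP itself fails for lack of quasi-geodesics.
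\end{abstract}

\maketitle

\section*{Introduction}

Since the experiments of Hubel and Wiesel \cite{HW}, the simple cells of the primary visual cortex (V1) have been known to respond selectively to position and orientation. Each cell is commonly described by a linear filter, its \emph{receptive profile}. A standard choice of profiles \cite{daug} consists of the translates and rotations $\psi_p$, $p\in\G=\R^2\times S^1$, of one Gabor function.

Several models describe the connections between these cells through a geometry on the set of parameters, such as the contact structure of \cite{petitond} and the sub-Riemannian structure of \cite{cs06}. Montobbio, Sarti and Citti \cite{msc} (see also \cite{mcs}) proposed to read the geometry off the profiles, by taking $\|\psi_p-\psi_q\|_{L^2}$ as the distance between two cells. Neural activity then spreads by the diffusion that Sturm \cite{sturm} associates to a metric measure space. Sturm's heat kernel estimates require the \emph{Measure Contraction Property} (MCP), and Theorem 3 of \cite{msc} states that the Gabor space has it.

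The proof in \cite{msc}, which is the only one we know of, passes through an auxiliary space. The distance is computed in closed form and expanded to second order, which produces a Riemannian metric whose geodesic distance is locally equivalent to it. Sturm's theorem that Riemannian manifolds have the MCP is then quoted, and the Riemannian volume is identified with a Hausdorff measure. Finally, the property is carried back by a stability result, which uses volume doubling.

Here we prove the theorem, in its strong form, without these steps. The MCP asks for a way of contracting the space towards each point, along curves which need not be geodesics. We use straight segments in the coordinates $(x,y,\theta)$. Rototranslations are affine in these coordinates, so everything can be checked at the origin. The Hausdorff measure is a Haar measure, so contraction by a factor $t$ multiplies it by exactly $t^3$. What remains follows from the injectivity of the differential of $p\mapsto\psi_p$ at one point. Apart from calculus and basic properties of Hausdorff measures, we only use the uniqueness of Haar measure.

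The ingredients are familiar. Contraction along segments is the Euclidean model of the MCP, and the freedom to use quasi-geodesics is due to Sturm. The invariance of the distance, and the quadratic form approximating it, appear in \cite{msc}. Our contribution is the observation that these give the MCP directly.

Section \ref{background} contains the definitions, and the proof occupies Sections \ref{local} and \ref{main}. Section \ref{surface} is independent of it, and concerns the further assertion of \cite[\S 3.3]{msc} that sub-Riemannian graphs in $\G$, of class $C^1$ off a discrete set, have the MCP. We recover briefly the volume inequality established there, and show that the other requirement of the definition cannot be met. References to \cite{msc} are to its arXiv version.

\section{Background}\label{background}

\subsection{Gabor filters and the cortical distance}

We identify $\R^2$ with $\mathbb{C}$, and write the points of $\G=\R^2\times S^1$ as $p=(z,\theta)=(x,y,\theta)$. The product
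\[
(z,\theta)\cdot(z',\theta')=(z+e^{i\theta}z',\,\theta+\theta')
\]
makes $\G$ the rototranslation group, with identity $0$. Fix $\lambda,\sigma>0$ and set, for $w=u+iv$,
\begin{equation}\label{gabor}
\psi(w)=\exp\Big(\frac{2\pi i u}{\lambda}-\frac{u^2+v^2}{2\sigma^2}\Big),\qquad
\psi_p(w)=\psi\big(e^{-i\theta}(w-z)\big).
\end{equation}

\begin{defi}[\cite{msc}]
The \emph{cortical distance} is $d(p,q)=\|\psi_p-\psi_q\|_{L^2(\R^2)}$. The \emph{glued distance} $\tilde d(p,q)$ is the infimum of $\sum_j d(q_{j-1},q_j)$ over the finite chains from $p$ to $q$ whose steps $q_{j-1}^{-1}\cdot q_j$ lie in the patch
\[
\mathcal{P}=\{(x,y,\theta): |x(1+\cos\theta)+y\sin\theta|<\lambda\}.
\]
\end{defi}

Rigid motions act isometrically on $L^2(\R^2)$, so $d$ is left invariant. The patch is a neighborhood of $0$, stable under inversion, and $\G$ is connected, so $\tilde d$ is symmetric and finite. By the triangle inequality,
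\begin{equation}\label{glue}
\tilde d(p,q)\geq d(p,q),\quad\text{with equality if } p^{-1}\cdot q\in\mathcal{P}.
\end{equation}
Each of the two distances is paired with its spherical Hausdorff measure, whose normalization plays no role.

\subsection{The Measure Contraction Property}

Let $(X,d)$ be a locally compact separable metric space with open balls $B_r(p)$, and let $\mu$ be a Radon measure of full support. For $r>0$, put $d\mu_r(p)=\mu(B_r(p))^{-1/2}d\mu(p)$.

\begin{defi}[\cite{sturm}; {\cite[Definition 3]{msc}}]\label{defmcp}
Let $Z\subseteq X$ be a closed null set. The \emph{weak MCP with exceptional set $Z$} holds if every compact $Y\subseteq X\smallsetminus Z$ admits constants $R>0$ and $\vartheta,\Theta<\infty$, and measurable maps $\Phi_t:X\times X\to X$, $t\in[0,1]$, such that:
\begin{enumerate}[(i)]
\item for a.e.\ $p,q\in Y$ with $d(p,q)<R$ and all $s,t\in[0,1]$,
\begin{gather}
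\Phi_0(p,q)=p,\quad \Phi_t(p,q)=\Phi_{1-t}(q,p),\quad \Phi_s(p,\Phi_t(p,q))=\Phi_{st}(p,q),\label{ident}\\
d(\Phi_s(p,q),\Phi_t(p,q))\leq\vartheta\,|s-t|\,d(p,q);\label{geo}
\end{gather}
\item for $0<r<R$, a.e.\ $p\in Y$, all measurable $A\subseteq B_r(p)\cap Y$ and $0<t\leq1$,
\begin{equation}\label{vol}
\frac{\mu_r(A)}{\sqrt{\mu(B_r(p))}}\leq\Theta\,\frac{\mu_{rt}(\Phi_t(p,A))}{\sqrt{\mu(B_{rt}(p))}}.
\end{equation}
\end{enumerate}
The MCP is \emph{strong} if $\vartheta$ and $\Theta$ may be chosen as close to $1$ as desired and, in addition:
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item each $\Theta'>1$ admits a $\vartheta'>1$ such that $\mu(B_{\vartheta' r}(p))\leq\Theta'\mu(B_r(p))$ for a.e.\ $p\in Y$ and all $r<R$ with $B_r(p)\subseteq Y$.
\end{enumerate}
\end{defi}

\section{The feature space near the origin}\label{local}

We regard $\G$ as a subset of $\R^3$ by taking $\theta\in(-\pi,\pi]$. Differences and scalar multiples of points are computed in $\R^3$.

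\subsection{The distance}

\begin{propo}\label{dist}
There is a Euclidean norm $N$ on $\R^3$ such that:
\begin{enumerate}[(a)]
\item $d(p,q)/N(p-q)\to1$ as $p,q\to0$ with $p\neq q$.
\end{enumerate}
Moreover:
\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item the function $F=d^2(0,\cdot)$ is convex near $0$;
\item $d$ is a distance, and it induces the usual topology of $\G$.
\end{enumerate}
\end{propo}

\begin{proof}
Since $\psi$ is a Schwartz function, the map $\Psi:p\mapsto\psi_p$ is smooth from $\G$ to $L^2(\R^2)$. By \eqref{gabor}, its differential at $0$ is the real-linear map
\[
L(x,y,\theta)=\Big(\frac{xu+yv}{\sigma^2}+\frac{2\pi i}{\lambda}\,(\theta v-x)\Big)\psi .
\]
If the bracket vanishes for all $u,v$, its real part gives $x=y=0$, and then its imaginary part gives $\theta=0$. So $N(p):=\|L(p)\|_{L^2}$ is a Euclidean norm.

(a) The differential of $\Psi-L$ tends to zero at the origin. The mean value inequality therefore gives $\|\psi_p-\psi_q-L(p-q)\|_{L^2}=o(N(p-q))$.

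(b) The function $F=\|\Psi-\psi\|_{L^2}^2$ is smooth, and its Hessian at $0$ is the positive definite form $2N^2$.

(c) The map $\Psi$ is injective: the modulus of $\psi_p$ determines $z$, and its phase then determines $\theta$. By continuity and invariance, it remains to show that $\psi_{p_n}\to\psi$ implies $p_n\to0$. The sequence $p_n$ is bounded, because $\langle\psi_p,\psi\rangle\to0$ as $|z|\to\infty$. By injectivity, its only limit point is $0$.
\end{proof}

\subsection{The measure}

We use the uniqueness of Haar measure \cite[\S 2.2]{folland}: on a second countable locally compact group, any two nonzero, locally finite, left invariant Borel measures are proportional.

\begin{propo}\label{haar}
The space $(\G,d)$ has Hausdorff dimension $3$, and its spherical Hausdorff measure $\mu$ is a positive multiple of $dx\,dy\,d\theta$.
\end{propo}

\begin{proof}
By Proposition \ref{dist}, $d$ is bi-Lipschitz equivalent to the Euclidean distance near $0$. Hence the three-dimensional spherical measure of a small neighborhood of $0$ is finite and positive. This measure is left invariant because $d$ is, and $dx\,dy\,d\theta$ is left invariant because left translations have Jacobian $1$. The two are therefore proportional.
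\end{proof}

In particular, $(\G,d)$ is locally compact and separable, and $\mu$ is a Radon measure of full support.

\section{Measure contraction}

\subsection{The MCP for Gabor filters}\label{main}

For $p=(z,\theta)$ and $q=(z',\theta+\alpha)$ with $\alpha\in(-\pi,\pi]$, define the Borel maps
\begin{equation}\label{phi}
\Phi_t(p,q):=\big(z+t(z'-z),\ \theta+t\alpha\big)=p\cdot\big(t\,(p^{-1}\cdot q)\big).
\end{equation}
The last expression shows that $\Phi_t$ commutes with left translations, and that $\Phi_t(0,q)=tq$.

\begin{theo}\label{thm}
For all $\lambda,\sigma>0$, the feature space of the Gabor filters \eqref{gabor}, with either $d$ or $\tilde d$ and the associated spherical Hausdorff measure, has the strong MCP with $Z=\emptyset$. The constants can be chosen independently of $Y$, and the conditions hold at every point.
\end{theo}

\begin{proof}
Fix $\kappa\in(1,\sqrt2)$. By Proposition \ref{dist}, there is an ellipsoid $U=\{N<\delta\}$, contained in $\mathcal{P}\cap\{|\theta|<\pi\}$, on which $F$ is convex and
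\begin{equation}\label{bilip}
\kappa^{-1}N(p-q)\leq d(p,q)\leq\kappa\,N(p-q),
\end{equation}
and there is $R\in(0,\delta)$ with $B_{2R}(0)\subseteq U$. We check Definition \ref{defmcp} for $d$, with $\vartheta=\kappa^2$ and $\Theta=\kappa^6$. By invariance we may take $p=0$. Write $B_r=B_r(0)$, and let $m(r)$ be the common measure of all balls of radius $r$.

(i) Let $q\in B_R$. Since $|\alpha|<\pi$, the identities \eqref{ident} are those of affine interpolation. The segment from $0$ to $q$ lies in $U$, so
\[
d(sq,tq)\leq\kappa\,|s-t|\,N(q)\leq\kappa^2|s-t|\,d(0,q).
\]

(ii) We have $\mu_r=\mu/\sqrt{m(r)}$, and $\mu(tA)=t^3\mu(A)$ by Proposition \ref{haar}. Thus \eqref{vol} reduces to $m(rt)\leq\kappa^6t^3m(r)$. This follows by taking volumes in the inclusions
\[
B_{rt}\subseteq\{N<\kappa rt\}=\kappa^2t\,\{N<r/\kappa\}\subseteq\kappa^2t\,B_r,
\]
which hold for $r<R$ by \eqref{bilip}.

(iii) Let $r<R$, $1<\tau\leq2$ and $q\in B_{\tau r}$. Convexity gives $F(\tau^{-2}q)\leq\tau^{-2}F(q)<r^2$. Hence $B_{\tau r}\subseteq\tau^2B_r$ and $m(\tau r)\leq\tau^6m(r)$, so we may take $\vartheta'=\min\{2,(\Theta')^{1/6}\}$.

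As $\kappa$ is arbitrarily close to $1$, this proves the theorem for $d$. By \eqref{glue}, $d$ and $\tilde d$ agree whenever one of them is less than $2R$. They therefore have the same topology and the same spherical Hausdorff measure. All distances and radii in the three conditions just checked are less than $2R$, so the theorem holds for $\tilde d$ as well.
\end{proof}

\begin{rem}
The proof applies to any Schwartz mother filter for which $p\mapsto\psi_p$ is injective on $\G$. Indeed, the explicit form of $\psi$ was used only to see that $\Psi$ and $L$ are injective, and the first property implies the second. If $L(\nu)=0$, then by invariance $\Psi$ is constant along the one-parameter subgroup generated by $\nu$, so $\nu=0$.
\end{rem}

\subsection{Sub-Riemannian surfaces in $\R^2\times S^1$}\label{surface}

The second example of \cite{msc} is the graph $\Sigma\subseteq\G$ of an orientation map $\varphi:\R^2\to S^1$, of class $C^1$ on the complement $\Omega$ of a closed discrete set. We identify $\Sigma$ with $\R^2$. The measure $\mu$ is now the sub-Riemannian area. We only need that it has a continuous positive density $f$ on $\Omega$.

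Two distances are considered in \cite[\S 2.4]{msc}. The first is the restriction to $\Sigma$ of the Carnot--Carath\'eodory distance $d_{cc}$ of the fields $-\sin\theta\,\partial_x+\cos\theta\,\partial_y$ and $\partial_\theta$. (Constant rescalings of these fields do not affect what follows.) The second is its local model $d_\Sigma$. To define it, let
\[
V=(-\sin\varphi,\cos\varphi),\qquad W=(\cos\varphi,\sin\varphi),
\]
and let $E_\xi(e)$ be the point reached from $\xi\in\Omega$ at time $1$ along the field $e_1V+e_2W$. For small $e$, the distance and the contractions used in \cite{msc} are
\begin{equation}\label{dsigma}
d_\Sigma^2(\xi,E_\xi(e))=e_1^2+|e_2|,\qquad \Phi_t(\xi,E_\xi(e))=E_\xi(te_1,t^2e_2).
\end{equation}
The argument of \cite[\S 3.3]{msc} concerns condition (ii). We give a condensed version of its change of variables, in which continuity replaces the Jacobian estimates.

\begin{propo}
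For every compact $Y\subseteq\Omega$ and every $\Theta>1$, the distance and maps \eqref{dsigma} satisfy condition (ii) of Definition \ref{defmcp} for $R$ small enough.
\end{propo}

\begin{proof}
Let $D_r=\{e_1^2+|e_2|<r^2\}$, so that $B_r(\xi)=E_\xi(D_r)$ and $|D_r|=r^3|D_1|$, where $|\cdot|$ denotes area. The map $(\xi,e)\mapsto E_\xi(e)$ is $C^1$, and its differential in $e$ at $e=0$ is the orthogonal matrix $(V,W)$. Hence, uniformly for $\xi$ in a compact neighborhood of $Y$ in $\Omega$, the map $E_\xi$ is a diffeomorphism on $D_R$ for small $R$, and
\[
\mu(E_\xi(S))=(1+o(1))\,f(\xi)\,|S|\qquad\text{for measurable } S\subseteq D_R,\text{ as }R\to0.
\]
For $\xi\in Y$, every ball of radius $s\leq R$ centered in $B_R(\xi)$ thus has measure $(1+o(1))f(\xi)s^3|D_1|$. The dilation $(te_1,t^2e_2)$ has determinant $t^3$. So for $A=E_\xi(S)\subseteq B_r(\xi)$, both fractions in \eqref{vol} equal $(1+o(1))\,|S|/(r^3|D_1|)$.
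\end{proof}

Condition (i) is not checked in \cite[\S 3.3]{msc}, and it already fails for a plane.

\begin{ex}
If $\varphi\equiv0$, then $d_\Sigma^2=(y-y')^2+|x-x'|$. A curve satisfying \eqref{geo} has $|x(s)-x(t)|\leq C|s-t|^2$, so $x$ is constant along it. Almost no pair of points is joined by such a curve.
\end{ex}

This is an instance of a known phenomenon: on a surface in a contact sub-Riemannian three-manifold, curves of finite length follow the characteristic foliation (see \cite{bbc}, \cite{colepauls}). We include the argument for $C^1$ graphs.

\begin{propo}
With either $d_\Sigma$ or the restriction of $d_{cc}$, the graph $\Sigma$ does not have the weak MCP, for any exceptional set and any choice of the maps $\Phi_t$.
\end{propo}

\begin{proof}
Let $\rho$ be either distance. Suppose that the MCP holds with exceptional set $Z$, and pick $\xi_0\in\Omega\smallsetminus Z$. The field $V$ is $C^1$ and never zero. By the flow box theorem, there is a $C^1$ function $h$ near $\xi_0$ with $Vh=0$ and $\nabla h\neq0$. We claim that
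\begin{equation}\label{holder}
|h(\xi)-h(\eta)|\leq C\rho^2(\xi,\eta)\qquad\text{for $\xi,\eta$ near $\xi_0$.}
\end{equation}
Put $\ell=\rho(\xi,\eta)$. Since $\nabla h$ is parallel to $W$, it suffices to join $\xi$ to $\eta$ by a Lipschitz curve $\gamma:[0,1]\to\Omega$ which stays near $\xi_0$ and satisfies $\langle\gamma',W(\gamma)\rangle=O(\ell^2)$.

For $d_\Sigma$, take the integral curve of $e_1V+e_2W$, for which this scalar product is $e_2$. For $d_{cc}$, take a horizontal curve $(\gamma,\theta)$ of speed at most $2\ell$ from $(\xi,\varphi(\xi))$ to $(\eta,\varphi(\eta))$. Then $\gamma'=a\,(-\sin\theta,\cos\theta)$ with $|a|\leq2\ell$. The angle $\varphi(\gamma)-\theta$ starts at zero and has derivative $O(\ell)$, so
\[
\langle\gamma',W(\gamma)\rangle=a\sin(\varphi(\gamma)-\theta)=O(\ell^2).
\]
This proves \eqref{holder}.

Now apply condition (i) to a compact neighborhood $Y\subseteq\Omega\smallsetminus Z$ of $\xi_0$. For a.e.\ $\xi,\eta$ sufficiently close to $\xi_0$, the curve $c(t)=\Phi_t(\xi,\eta)$ joins $\xi$ to $\eta$ by \eqref{ident}. By \eqref{geo}, it stays where \eqref{holder} is valid, and $|h(c(s))-h(c(t))|\leq C'|s-t|^2$. So $h\circ c$ is constant and $h(\xi)=h(\eta)$. By continuity $h$ is constant near $\xi_0$, which contradicts $\nabla h\neq0$.
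\end{proof}

The assertion of \cite[\S 3.3]{msc} should therefore be read as a statement about volumes only. This has no bearing on Theorem \ref{thm}, where the scale of the filters is fixed and positive.

\end{document}
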